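# Identifying Interactive Causes from a Secondary Outcome That Is Gaussian Only in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an outcome was due to one exposure, to another, or to their interaction depends on the joint distribution of the potential outcomes. Luo et al. (2026a) recover this distribution from a secondary outcome that is normal, on its recorded scale, given the exposures and the response type. We assume instead that the log-likelihood ratios between finitely many latent classes are jointly normal. This covers any unknown injective function of a Gaussian vector with class-specific mean and common covariance, and it allows any atomless marginal law. The class distributions are then not identifiable in general. We prove that the class proportions are identifiable, provided the log-likelihood ratios have nonsingular covariance and a distinguishability condition holds. Consequently, under positivity, one such secondary outcome that is independent of the exposures given the response type identifies the joint law of the exposures and all potential outcomes. This holds for any number of exposures, under unmeasured confounding and without monotonicity. When the set of types is known, a classifier converging faster than $n^{-1/4}$ gives a root-$n$ estimator. If the exposures affect the secondary outcome, identification holds under no confounding, distinct type probabilities and a generic rank condition. We also treat singular covariances in two settings where some exposure–outcome cell contains a single type.

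## 1 Introduction

Causal attribution starts from an outcome that has occurred and asks what produced it (Pearl, 2000). The answer depends on how one individual would have responded to several exposure patterns, whereas even a randomized experiment reveals a single response. Take a smoker who worked with asbestos and has lung cancer. His disease is synergistic if it would have been absent under each of the other three exposure patterns. The four observed risks only bound the probability of this event, even when neither exposure is ever protective (Miettinen, 1982; Darroch and Borkent, 1994).

Point identification needs more structure. Koch and Imai (2026) characterize the restrictions on the set of response types that suffice, and Luo et al. (2026b) give apportionment rules that are identified although the type probabilities are not. A second approach uses auxiliary variables under conditional independence and rank conditions (Allman et al., 2009; Kuroki and Pearl, 2014; Miao et al., 2018; Jiang and Ding, 2021; Shingaki and Kuroki, 2021; Saha et al., 2026). For causal effects, one proxy can suffice if its error mechanism is known (Vollmer et al., 2026).

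A third approach models a secondary outcome $W$ as a normal mixture (Zhang et al., 2009). Luo et al. (2026a), our starting point, develop it for two unconfounded binary exposures. They decompose the distribution of $W$ in each exposure–outcome cell into normal components and then match the components across cells. This relies on the units in which $W$ was recorded. A nonlinear change of scale destroys the assumption, and skewness can be mistaken for a latent class (Bauer and Curran, 2003). For a scan or a follow-up record there is no natural scale at all.

This paper shows that the Gaussian coordinates need be neither known nor recoverable. We allow
$$W=h(\mu_U+\varepsilon),\qquad \varepsilon\sim N(0,I)\ \text{independent of }U, \tag{1}$$
where $U$ is a latent class and $h$ is an arbitrary unknown injective Borel map. The main contributions are as follows.

1. If the $\mu_u$ are affinely independent and the classes are distinguishable, the distribution of the predicted cell probabilities given $W$ determines the number of classes and their joint law with the exposures and the outcome (Theorem 1). There may be arbitrarily more classes than cells. When $W$ is a proxy for the response type and positivity holds, this identifies the interactive causes without monotonicity and under unmeasured confounding (Corollary 1).
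2. If a sample from one class is available, the mixture weights are identified for any distinct $\mu_u$, in any dimension (Theorem 2).
3. In the proxy setting of the first result, with a known set of types, root-$n$ estimation is possible given a sufficiently accurate classifier. The estimator is stable under small departures from the model (Theorem 3).

Normality on an unknown monotone scale is familiar from binormal ROC analysis, where the classes are observed (Metz et al., 1998). The closest results we know for model (1) come from representation learning. Kivva et al. (2022) identify a latent Gaussian mixture when $h$ is piecewise affine. Khemakhem et al. (2020) allow general $h$, but require a factorial exponential family for the latent vector given an observed variable. Both recover the latent coordinates up to a simple ambiguity. In our setting even the class distributions can be unidentifiable (Proposition 2), so a different argument is needed.

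Section 2 gives notation and assumptions. Section 3 presents the identification results, Section 4 treats estimation, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation and Definitions

Let $A$ be an exposure pattern with $K<\infty$ possible values, each of positive probability. Let $Y_a\in\{0,1\}$ be the potential outcome under pattern $a$, and let $Y=Y_A$. The response type is $G=(Y_a)_a$, and $\pi_g=\operatorname{pr}(G=g)$. For evidence $\mathcal O=(A=a,Y=y)$ of positive probability, the posterior probabilities of Luo et al. (2026a) are
$$\pi_g(\mathcal O)=\operatorname{pr}(G=g\mid\mathcal O).$$
For smoking $Z$ and asbestos $M$ we have $A=(Z,M)$ and $G=Y_{00}Y_{01}Y_{10}Y_{11}$, and the synergistic type is $0001$. Monotonicity means $Y_{00}\le Y_{01}\le Y_{11}$ and $Y_{00}\le Y_{10}\le Y_{11}$. No confounding means $A\perp\!\!\!\perp G$. We assume these only where stated.

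We observe the cell $C=(A,Y)$ and a secondary outcome $W$ in an arbitrary measurable space. A quantity is *identifiable* if it agrees in any two models that satisfy the stated assumptions and give the same law of $(C,W)$. Identification statements may be read conditionally on baseline covariates.

**Assumption 1 (Latent classes).** There is a variable $U\in\{1,\dots,N\}$, with $N$ finite and unknown, such that $\pi_u=\operatorname{pr}(U=u)>0$ for all $u$ and $W\perp\!\!\!\perp C\mid U$.

With $U=G$, this says that $W$ is a proxy for the response type. With $U=(A,G)$, it holds automatically, because $C$ is a function of $U$. Write $P_u$ for the law of $W$ in class $u$, and $\kappa_u=\{\operatorname{pr}(C=c\mid U=u)\}_c$.

**Assumption 2 (Normal log-likelihood ratios).** The laws $P_u$ are mutually absolutely continuous. Under $P_N$, the vector $\{\log(dP_u/dP_N)(W)\}_{u<N}$ is normal with unknown covariance matrix $\Sigma$.

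The mean of this vector is necessarily $-\operatorname{diag}(\Sigma)/2$. Exponential tilting preserves normality and covariance, so the choice of reference class is immaterial. In the language of Le Cam (1986), the classes form a Gaussian experiment.

Assumption 2 is unaffected by invertible recoding of $W$. It constrains only the distribution of the class probabilities given $W$, so it is compatible with every atomless marginal law of $W$.

**Example 1.** Model (1) satisfies Assumption 2 with $\Sigma_{uv}=\langle\mu_u-\mu_N,\mu_v-\mu_N\rangle$. This matrix is nonsingular exactly when the $\mu_u$ are affinely independent. A special case is a follow-up record
$$W_t=h_t(W_1,\dots,W_{t-1},\ \mu_{U,t}+\varepsilon_t),\qquad t=1,\dots,p,$$
where each $h_t$ is unknown and strictly increasing in its last argument. The dependence on the past is unrestricted.

Assumption 2 also arises as a limit. When $W$ consists of many regular measurements, each differing slightly between classes, local asymptotic normality makes the log-likelihood ratios approximately normal even if no measurement is (Le Cam, 1986).

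For nonsingular $\Sigma$, put
$$J=(I_{N-1},-\mathbf 1),\qquad \Omega=J^{\mathsf T}\Sigma^{-1}J .$$
The matrix $\Omega$ is positive semidefinite, and its kernel consists of the constant vectors. Changing the reference class replaces $(J,\Sigma)$ by $(TJ,T\Sigma T^{\mathsf T})$ for an invertible $T$, and so leaves $\Omega$ unchanged. Let $m$ be the number of distinct vectors among the $\kappa_u$. Let $H$ be the $N\times m$ zero–one matrix that records which of them belongs to each class.

**Assumption 3 (Distinguishability).** The matrix $\Sigma$ is nonsingular, and at least one of the following holds:

(i) the vectors $\kappa_1,\dots,\kappa_N$ are distinct;

(ii) any two rows of $\Omega H$ are linearly independent.

**Proposition 1.** *Let $\Sigma$ be nonsingular. If $N\ge3$, then (i) implies (ii). For any $H$ with $m\ge3$, condition (ii) holds for all $\Sigma$ outside a relatively closed set of Lebesgue measure zero.*

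## 3 Identification of Posterior Probabilities

### 3.1 Identification of the latent classes

Let $q_u(W)=\operatorname{pr}(U=u\mid W)$. The vector of predicted cell probabilities is determined by the observed law, and under Assumption 1 it equals
$$\rho(W)=\{\operatorname{pr}(C=c\mid W)\}_c=\sum_u q_u(W)\kappa_u .$$
Under $P_N$, the vector $q$ is logistic-normal (Aitchison and Shen, 1980), and the marginal law of $W$ has density $\pi_N/q_N$ with respect to $P_N$. Hence, for nonsingular $\Sigma$ and bounded $F$,
$$E\,F(q)=\pi_N\int_{\mathbb R^{N-1}}\Big(\sum_{u=1}^Ne^{x_u}\Big)\,F\Big(\frac{e^{x_1}}{\sum_u e^{x_u}},\dots,\frac{e^{x_N}}{\sum_u e^{x_u}}\Big)\,\phi_\Sigma(x-b)\,dx. \tag{2}$$
Here $x_N=0$, $b_u=\log(\pi_u/\pi_N)-\Sigma_{uu}/2$ for $u<N$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

The data reveal only a linear image $\rho$ of $q$. The linear map is unknown, and its rank can be far smaller than $N$.

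**Theorem 1.** *Under Assumptions 1–3, the distribution of $\rho(W)$ determines $N$ and, up to a common relabelling of the classes, $(\pi_u)$, $(\kappa_u)$ and $\Omega$. In particular, the joint law of $(U,A,Y)$ is identifiable up to the labels of $U$.*

The proof studies the Stieltjes transform of a scalar projection $\sum_ur_uq_u$ of $\rho$. Such transforms are classical for random means with Dirichlet weights (Cifarelli and Regazzini, 1990). With logistic-normal weights, the transform continues analytically along every path that avoids the points $r_u$. We follow it $t$ times around a loop and let $t\to\infty$. The leading term of the expansion locates the points $r_u$, the next terms count and separate the classes, and the constant term yields $\Omega$ and the proportions.

### 3.2 Identification without the monotonicity assumption

We apply Theorem 1 with three choices of $U$. Types of probability zero are discarded, and the set of types present need not be known.

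**Corollary 1 (Unmeasured confounding).** *Suppose that $W\perp\!\!\!\perp A\mid G$ and that $\operatorname{pr}(A=a\mid G=g)>0$ for every $a$ and every type present. If Assumption 2 holds for $U=G$ with nonsingular $\Sigma$, then the joint law of $(A,G)$ is identifiable. Hence so are all $\pi_g$ and $\pi_g(\mathcal O)$.*

There is no exceptional set of parameters here. Type probabilities may be tied, and exposure may depend on the response type in any way that respects positivity. Whether monotonicity holds, and whether the exposures are confounded, are themselves identified.

**Corollary 2 (A secondary outcome affected by the exposures).** *Suppose that $A\perp\!\!\!\perp G$ and that the types present have distinct probabilities. If Assumptions 2 and 3 hold for $U=(A,G)$, then all $\pi_g$ and $\pi_g(\mathcal O)$ are identifiable.*

This covers $W=h(\mu_{A,G}+\varepsilon)$, in which $W$ may respond to both the exposures and the primary outcome. With two binary exposures, $m\ge4$. By Proposition 1, Assumption 3 then holds for almost every nonsingular $\Sigma$. The last step of the proof, which matches classes by their proportions, is due to Luo et al. (2026a).

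The classes that govern $W$ need not be response types.

**Corollary 3 (General latent confounder).** *Suppose that $A$, $G$ and $W$ are mutually independent given $U$, that $\operatorname{pr}(A=a\mid U=u)>0$ for all $a,u$, and that Assumptions 1–3 hold. Then every $\operatorname{pr}(Y_a=1)$ is identifiable.*

*For a type $g$, let $p_{ua'}=\operatorname{pr}(Y=g_{a'}\mid A=a',U=u)$. For $\mathcal O=(A=a,Y=g_a)$, the following bounds are identifiable and sharp:*
$$\sum_u\frac{\operatorname{pr}(U=u,A=a)}{\operatorname{pr}(\mathcal O)}\Big(\sum_{a'}p_{ua'}-K+1\Big)_+\le\pi_g(\mathcal O)\le\sum_u\frac{\operatorname{pr}(U=u,A=a)}{\operatorname{pr}(\mathcal O)}\min_{a'}p_{ua'} .$$

The response type is a function of $U$ exactly when all $p_{ua'}$ are zero or one, and then the bounds coincide. In this model, therefore, the observed law determines whether each latent class consists of a single response type.

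The next result describes what happens when $W$ is added to the evidence.

**Proposition 2.** *Under the conditions of Corollary 1, $\operatorname{pr}\{G=g\mid A,Y,\rho(W)\}$ is identifiable. If the vectors $\kappa_g$ are linearly dependent, neither the family $(P_g)$ nor the conditional law of $G$ given $(A,Y,W)$ is identifiable.*

Dependence is automatic with more than $2K$ types. Under no confounding, $\kappa_g$ is linear in $(1,g)$, so more than $K+1$ types suffice. This includes the six monotone types for two unconfounded exposures. Thus the mixture weights are identified although the mixture components are not.

### 3.3 Identification with a singular covariance matrix

In model (1), nonsingularity requires a latent dimension of at least $N-1$. The requirement can be dropped when one class is observed in isolation. Monotonicity supplies such a class, since anyone who stays healthy under all the exposures together is immune.

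**Theorem 2.** *Let $P_0,P_1,\dots,P_N$ satisfy Assumption 2 with a covariance matrix of any rank, and let $P_1,\dots,P_N$ be distinct. Let $\bar P=\sum_{u=1}^N\alpha_uP_u$ with all $\alpha_u>0$. Then the distribution of $d\bar P/dP_0$ under $P_0$ determines $N$ and, up to relabelling, the weights $\alpha_u$ and the covariance matrix of $\{\log(dP_u/dP_0)\}_{u\ge1}$.*

The theorem allows $P_0$ to equal one of the other laws. Put $\delta_a=\operatorname{pr}(Y=1\mid A=a)$.

**Corollary 4.** *All $\pi_g$ and $\pi_g(\mathcal O)$ are identifiable in each of the following settings.*

*(a) The conditions of Corollary 1 hold, except that $\Sigma$ may be singular. The laws $P_g$ are distinct, and a specified cell of positive probability contains only one type.*

*(b) There are two binary exposures satisfying monotonicity and no confounding. The laws of $W$ given $(A=11,G=g)$ are distinct and satisfy Assumption 2 with any $\Sigma$. Moreover, $0<\delta_{11}<1$ and*
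$$\delta_{00}+\delta_{11}\notin\{2\delta_{01},\,2\delta_{10}\}. \tag{3}$$

Part (b) uses $W$ only among the doubly exposed. It includes a scalar secondary outcome that is normal, with equal variances and distinct means, after an unknown one-to-one transformation.

Condition (3) cannot simply be deleted. If $\pi_{0011}=\pi_{0101}\ne\pi_{0001}=\pi_{0111}$, exchanging the two values preserves the unordered weights in every cell. The exchange is undetectable when the class laws vary freely with the exposures, so Theorem 1 of Luo et al. (2026a) also needs to exclude this case.

**Example 2.** In the lung cancer data analysed by Luo et al. (2026a), the risks $(\delta_{00},\delta_{01},\delta_{10},\delta_{11})$ are $(0.12,0.67,0.95,4.51)\%$. Under monotonicity and no confounding, they place the synergistic share among doubly exposed patients between about $67\%$ and $79\%$. These risks satisfy (3), since $4.63\notin\{1.34,1.90\}$. A secondary outcome satisfying Corollary 4(b) would therefore determine the share.

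## 4 Estimation

Consider the setting of Corollary 1 with a known set of $N\ge2$ types. Let $\theta$ collect the free coordinates of $(\pi_g)$, $\{\operatorname{pr}(A=a\mid G=g)\}$ and $\Sigma$. Let $\Theta$ be a compact set on which these probabilities are positive and $\Sigma$ is positive definite, with the true value $\theta_0$ in its interior.

Let $F_L(\rho)$ be the vector of monomials in $\rho$ of degree at most $L$. Put $\Psi_L(\theta)=E_\theta F_L(\rho)$, which is computed from (2) and does not involve $h$.

Given $n$ independent and identically distributed observations, split them into two halves. On each half, fit any classifier $\hat\rho$ of $C$ from $W$ with values in the probability simplex. Let $\hat\rho_i$ be the prediction for unit $i$ from the other half, and let $\mathbf e_{C_i}$ be the indicator vector of its cell. Following the cross-fitting method of Chernozhukov et al. (2018), define
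$$\hat\Psi=\frac1n\sum_{i=1}^n\big\{F_L(\hat\rho_i)+\nabla F_L(\hat\rho_i)(\mathbf e_{C_i}-\hat\rho_i)\big\},\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\|\hat\Psi-\Psi_L(\theta)\| .$$
Let $\epsilon_n$ be the larger of the two errors $\|\hat\rho-\rho\|_{L^2}$.

**Theorem 3.** *There is a finite $L_0$, depending on $\Theta$ and $\theta_0$, such that the following hold for each fixed $L\ge L_0$.*

*(a) The Jacobian $\Lambda=\nabla\Psi_L(\theta_0)$ has full column rank. If $\epsilon_n=o_p(n^{-1/4})$, then*
$$\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N\{0,\ (\Lambda^{\mathsf T}\Lambda)^{-1}\Lambda^{\mathsf T}V\Lambda(\Lambda^{\mathsf T}\Lambda)^{-1}\},$$
*where $V=\operatorname{var}\{F_L(\rho)+\nabla F_L(\rho)(\mathbf e_C-\rho)\}$.*

*(b) Drop Assumption 2 and let the laws $P_g$ depend on $n$, keeping the law of $(A,G)$ fixed. If the law of $q(W)$ is within 1-Wasserstein distance $\eta_n$ of the law (2) at $\theta_0$, then*
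$$\hat\theta-\theta_0=O_p(n^{-1/2}+\epsilon_n^2+\eta_n).$$

The posterior probabilities are smooth functions of $\theta$, so the delta method applies to them. Part (b) covers secondary outcomes for which Assumption 2 holds only in the limit, as in Example 1.

## 5 Discussion

Mixture-based attribution does not require knowing the coordinates in which the secondary outcome is normal. Under our assumptions, the distribution of predicted cell probabilities contains enough information to identify the latent classes. For a given number of classes, that distribution belongs to a finite-dimensional family, so the model can be refuted by data.

Several limitations remain. Assumption 2 is a substantive restriction, and it does not include the unequal variances allowed by Luo et al. (2026a). We have not settled singular covariance matrices in the absence of a single-type cell. The degree $L_0$ and the constants in Theorem 3 are not explicit, and precision may be poor when the classes are numerous or weakly separated. We have not studied finite-sample performance.

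# Supplementary Material

## S1 Two lemmas

Let $N\ge2$. We extend the vectors $x,b,\beta$ of length $N-1$ by a last coordinate equal to zero. We extend the frequency vectors $\tau,\omega$ by a last coordinate that makes their sum zero. Sums and products over $u$ run from $1$ to $N$. Define
$$\psi(x)=\frac{\exp(\sum_ux_u/N)}{\sum_ue^{x_u}},\qquad x\in\mathbb R^{N-1}.$$
Writing $1/\sum_ue^{x_u}=\int_0^\infty\exp(-\lambda\sum_ue^{x_u})\,d\lambda$ and integrating over $x$ first gives Dirichlet's integral
$$\hat\psi(\tau):=\int\psi(x)e^{i\tau^{\mathsf T}x}dx=\prod_u\Gamma(1/N+i\tau_u).$$
In particular, $\psi$ is integrable.

**Lemma S1.** *Let $f$ be a finite sum of functions $p(x)e^{\lambda^{\mathsf T}x}\phi_\Sigma(x)$, with $p$ a polynomial and $\lambda$ real. If $\omega_1,\dots,\omega_N$ are all nonzero, then*
$$\lim_{t\to\infty}\frac1{\hat\psi(t\omega)}\int f(x)\psi(x)e^{it\omega^{\mathsf T}x}dx=f(x^*),\qquad x_u^*=\operatorname{Log}(i\omega_u)-\operatorname{Log}(i\omega_N),$$
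*where $\operatorname{Log}$ is the principal logarithm.*

*Proof.* We can write $f(x)=\int\check f(\tau)e^{i\tau^{\mathsf T}x}d\tau$ with $|\check f(\tau)|\le c_1e^{-c_2\|\tau\|^2}$. Both sides are entire, so the formula also holds for complex $x$. By Fubini's theorem, the ratio in the lemma equals
$$\int\check f(\tau)\prod_u\frac{\Gamma(1/N+it\omega_u+i\tau_u)}{\Gamma(1/N+it\omega_u)}\,d\tau .$$
By Stirling's formula, the $u$th factor is asymptotic to $t^{i\tau_u}\exp\{i\tau_u\operatorname{Log}(i\omega_u)\}$. Since $\sum_u\tau_u=0$, the product tends to $e^{i\tau^{\mathsf T}x^*}$.

For all real $s$, $|\Gamma(1/N+is)|$ lies between two positive multiples of $(1+|s|)^{1/N-1/2}e^{-\pi|s|/2}$. The $u$th factor is therefore bounded in modulus by $c_3(1+|\tau_u|)^{1/2}e^{\pi|\tau_u|/2}$, uniformly in $t$. Dominated convergence completes the proof. ∎

**Lemma S2.** *Let $\lambda_1,\dots,\lambda_p$ be nonzero, pairwise nonproportional real linear forms. If a polynomial $P$ satisfies $P(\log|\lambda_1|,\dots,\log|\lambda_p|)=0$ on a nonempty open set, then $P=0$.*

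*Proof.* On a generic affine line through the open set, $\lambda_j=c_j(s-s_j)$ with $c_j\neq0$ and distinct $s_j$. Continue the identity analytically in $s$ around these points. Each circuit around $s_j$ alone adds $2\pi i$ to the $j$th argument only. Thus $P$ vanishes on a translate of $2\pi i\mathbb Z^p$, and so $P=0$. ∎

## S2 The proof of Proposition 1

Under (i), $H$ is a permutation matrix. A linear relation between rows $u$ and $v$ of $\Omega$ gives a constant vector supported on $\{u,v\}$. If $N\ge3$, this vector is zero, which proves (ii).

For the second claim, regard $\Omega$ as a symmetric bilinear form on $\mathbb R^N/\mathbb R\mathbf 1$. Fix $u\ne v$. The coordinate vectors $u$ and $v$ span a plane $V_1$ in this quotient. The image of $H$ has dimension $m-1\ge2$ there, so it contains a plane $V_2$. Rows $u$ and $v$ of $\Omega H$ are independent whenever $\Omega$ pairs $V_1$ and $V_2$ nondegenerately.

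The determinant of this pairing is a polynomial in $\Sigma^{-1}$. It is not the zero polynomial: choose a linear map $T$ onto $\mathbb R^2$ that is injective on both planes, and take the form $\langle Tx,Ty\rangle$. Its zero set is therefore closed and null. There are finitely many pairs $(u,v)$, and inversion is a diffeomorphism of the positive definite matrices. ∎

## S3 The proof of Theorem 1

Take two models with the same law of $\rho$, and mark the second by primes.

**Step 1: reduction to a scalar.** Choose a vector $v$ such that $\kappa\mapsto v^{\mathsf T}\kappa$ is injective on the finite set of all $\kappa_u$ and $\kappa'_u$. Put $r_u=v^{\mathsf T}\kappa_u$. Then
$$R=v^{\mathsf T}\rho=\sum_ur_uq_u$$
has the same law in both models.

If $N\ge2$ and (ii) holds, then $\Omega H$ has rank at least two and annihilates $\mathbf 1$, so $m\ge3$. Thus, under either part of Assumption 3, $N\ge2$ implies that the $r_u$ are not all equal and that every row of $\Omega H$ is nonzero.

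By (2), $q$ has full support in the simplex. Hence $R$ is constant exactly when $N=1$, in which case $\rho=\kappa_1$ and the result is immediate. Assume from now on that $N,N'\ge2$.

Let $\mathcal R$ be the set of all $r_u$ and $r'_u$. Index the columns of $H$ and $H'$ by $\mathcal R$, adding zero columns if necessary. Then $(Hk)_u=k(r_u)$ for $k\in\mathbb R^{\mathcal R}$.

**Step 2: analytic continuation.** For real $\zeta>\max\mathcal R$, formula (2) gives
$$S(\zeta):=E\frac1{\zeta-R}=\pi_N\int\frac{(\sum_ue^{x_u})^2}{\sum_u(\zeta-r_u)e^{x_u}}\,\phi_\Sigma(x-b)\,dx .$$
Translate $x_u$ by $\log\{(\zeta-r_u)/(\zeta-r_N)\}$ to obtain
$$S(\zeta)=\pi_N(\zeta-r_N)\int\frac{\{\sum_ue^{x_u}/(\zeta-r_u)\}^2}{\sum_ue^{x_u}}\,\phi_\Sigma(x-\beta)\,dx, \tag{S1}$$
where
$$\beta_u=\beta_u(\zeta)=b_u+\log(\zeta-r_u)-\log(\zeta-r_N).$$

The right side of (S1) is a finite sum of terms, each a rational function of $\zeta$ with poles in $\mathcal R$ times an entire function of $\beta$. It therefore continues analytically along every path in $\mathbb C\setminus\mathcal R$.

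For any $k\in\mathbb Z^{\mathcal R}$, take a loop based at $\zeta$ with winding number $k(r)$ around each $r\in\mathcal R$. Continuation along it replaces $\beta$ by $\beta+2\pi iJHk$. Call the resulting value $S_k(\zeta)$. Since $S=S'$, uniqueness of analytic continuation gives
$$S_k(\zeta)=S'_k(\zeta)\qquad(k\in\mathbb Z^{\mathcal R},\ \zeta>\max\mathcal R). \tag{S2}$$

**Step 3: many circuits.** Fix $\zeta>\max\mathcal R$ and define
$$\omega(k)=2\pi\Omega Hk,\qquad Q(k)=2\pi^2k^{\mathsf T}H^{\mathsf T}\Omega Hk,\qquad B(k)=\sum_u\frac{\omega_u(k)}{\zeta-r_u}.$$
The coordinates of $\omega$ sum to zero, and the first $N-1$ of them form the vector $2\pi\Sigma^{-1}JHk$. By Step 1, each $\omega_u$ is a nonzero linear form. So is $B$. Indeed, with $d_\zeta(r)=1/(\zeta-r)$,
$$B(k)=2\pi d_\zeta^{\mathsf T}H^{\mathsf T}\Omega Hk,$$
and $B(d_\zeta)>0$ because $Hd_\zeta$ is not constant.

Call $k$ *admissible* if none of the forms $\omega_u,\omega_u',B,B'$ vanishes at $k$. This excludes finitely many hyperplanes.

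Expanding the Gaussian exponent gives, for positive integers $t$,
$$S_{tk}(\zeta)=e^{t^2Q(k)-it\omega^{\mathsf T}\beta}\int f(x)\psi(x)e^{it\omega^{\mathsf T}x}dx, \tag{S3}$$
where
$$f(x)=\pi_N(\zeta-r_N)\,e^{-\sum_ux_u/N}\Big(\sum_u\frac{e^{x_u}}{\zeta-r_u}\Big)^2\phi_\Sigma(x-\beta).$$

Let $k$ be an admissible integer vector. Put $\ell_u=\log|\omega_u(k)|$ and $s_u=\operatorname{sign}\omega_u(k)$. In Lemma S1 we have $x^*=J(\ell+i\pi s/2)$ and $e^{x_u^*}=\omega_u/\omega_N$. The squared factor in $f(x^*)$ is thus $B(k)^2/\omega_N^2\ne0$. Also,
$$\operatorname{Re}\{(x^*-\beta)^{\mathsf T}\Sigma^{-1}(x^*-\beta)\}=(\ell-\beta)^{\mathsf T}\Omega(\ell-\beta)-\frac{\pi^2}4s^{\mathsf T}\Omega s .$$
Lemma S1 and the relation $|\Gamma(1/N+iy)|\sim\sqrt{2\pi}\,|y|^{1/N-1/2}e^{-\pi|y|/2}$ now yield
$$\log|S_{tk}(\zeta)|=t^2Q(k)-\frac{\pi t}2\sum_u|\omega_u(k)|+\Big(1-\frac N2\Big)\log t+D(k)+o(1), \tag{S4}$$
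with
$$D(k)=-\frac12(\ell-\beta)^{\mathsf T}\Omega(\ell-\beta)-\frac12\sum_u\ell_u-\ell_N+2\log|B(k)|+c(\zeta,s). \tag{S5}$$
The term $c(\zeta,s)$ depends on $k$ only through the signs $s$.

**Step 4: the growing terms.** By (S2), the coefficients in (S4) agree in the two models at every admissible integer $k$. Thus $N=N'$. By homogeneity and continuity,
$$Q=Q',\qquad\sum_u|\omega_u|=\sum_u|\omega'_u|\qquad\text{on }\mathbb R^{\mathcal R}. \tag{S6}$$
The form $Q$ is positive at the coordinate vector of $r$ exactly when $r$ is one of the $r_u$. Hence both models use every value in $\mathcal R$.

If $N=2$, match the labels so that $r_u=r'_u$. Then $q_1=(R-r_2)/(r_1-r_2)$ has the same law in both models. This law determines $\pi_u=Eq_u$. It also determines $\Sigma$, because $P_2$ has density $q_2/\pi_2$ with respect to the law of $W$.

Suppose that $N\ge3$. By Proposition 1 both models satisfy (ii), and so $|\mathcal R|\ge3$. The function $\sum_u|\omega_u|$ fails to be differentiable precisely on the $N$ distinct hyperplanes $\{\omega_u=0\}$. At a generic point of the $u$th hyperplane, its derivative jumps by $\pm2\omega_u$. By (S6), we can therefore relabel the second model so that $\omega'_u=\pm\omega_u$ for every $u$. Steps 2 and 3 hold for any labelling, and with this one $\ell'=\ell$.

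**Step 5: the constant term.** We have $D=D'$ at admissible integer vectors. Since $\Omega\mathbf 1=\Omega'\mathbf 1=0$, the difference $D-D'$ is invariant under positive scaling of $k$. It is also continuous on the admissible set, so it vanishes throughout that set. On any connected component of the admissible set, (S5) then gives
$$(\ell-\beta)^{\mathsf T}\Omega(\ell-\beta)-(\ell-\beta')^{\mathsf T}\Omega'(\ell-\beta')-4\log|B/B'|=\text{constant}. \tag{S7}$$

The kernel of $H^{\mathsf T}\Omega H$ consists of the constant vectors. So $B$ is proportional to a given $\omega_u$ only if $d_\zeta$ lies in a fixed subspace of dimension at most two. This subspace is proper, and the rational functions $1/(\zeta-r)$, $r\in\mathcal R$, are linearly independent. Hence proportionality occurs for only finitely many $\zeta$. The same holds for $B'$.

Take $\zeta$ larger than all these exceptional values. If $B$ and $B'$ are proportional, the logarithm in (S7) is constant. Otherwise $B$, $B'$ and the $\omega_u$ are pairwise nonproportional. In either case, Lemma S2 shows that the quadratic and linear coefficients of $\ell$ in (S7) vanish. Thus $\Omega=\Omega'$ and $\Omega(\beta-\beta')=0$. Since $\beta_N=\beta'_N=0$, we obtain
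$$b_u+\log\frac{\zeta-r_u}{\zeta-r_N}=b'_u+\log\frac{\zeta-r'_u}{\zeta-r'_N}$$
for all $u$ and all large $\zeta$.

Letting $\zeta\to\infty$ gives $b=b'$, so the two fractions agree as rational functions. Choosing $u$ with $r_u\ne r_N$ and comparing poles gives $r_N=r_N'$. It follows that $r_u=r'_u$, and hence $\kappa_u=\kappa'_u$, for every $u$.

Finally, $\Sigma^{-1}$ is the upper left block of $\Omega$, and $\pi_u/\pi_N=\exp(b_u+\Sigma_{uu}/2)$ for $u<N$. Therefore $\pi_u=\pi'_u$ for all $u$. ∎

## S4 The proofs of Corollaries 1–3 and Proposition 2

*Corollary 1.* Since $Y$ is a function of $(A,G)$, Assumption 1 holds for $U=G$. We have
$$\kappa_g(a,y)=\operatorname{pr}(A=a\mid G=g)\,\mathbb I(y=g_a).$$
By positivity, the support of $\kappa_g$ is $\{(a,g_a)\}_a$. The vectors $\kappa_g$ are therefore distinct, and Theorem 1 applies. Each class is labelled by the support of its vector. ∎

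*Corollary 2.* The class $(a,g)$ lies in the cell $(a,g_a)$ and has probability $\operatorname{pr}(A=a)\pi_g$. Theorem 1 thus identifies the unordered collection of triples $(a,g_a,\pi_g)$. The $\pi_g$ are distinct, so the $K$ triples sharing a last coordinate belong to one type and list its coordinates. Independence of $A$ and $G$ then gives their joint law. ∎

*Corollary 3.* Theorem 1 identifies the law of $(U,A,Y)$, and
$$\operatorname{pr}(Y_a=y\mid U)=\operatorname{pr}(Y=y\mid A=a,U).$$
This proves the first claim. Next,
$$\operatorname{pr}(G=g,\mathcal O)=\sum_u\operatorname{pr}(U=u,A=a)\operatorname{pr}(G=g\mid U=u).$$
By the Fréchet bounds, the intersection of $K$ events with probabilities $p_{ua'}$ can have exactly the probabilities between $(\sum_{a'}p_{ua'}-K+1)_+$ and $\min_{a'}p_{ua'}$. Replacing each law of $G$ given $U=u$ by another with the same margins preserves the assumptions and the law of $(U,A,Y,W)$. All values between the stated bounds are therefore attained. ∎

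*Proposition 2.* The law of $q$ is given by (2), $\rho$ is a linear function of $q$, and $\operatorname{pr}(G=g,C=c\mid q)=q_g\kappa_g(c)$. The identified parameters thus determine the law of $(G,C,\rho)$.

Now suppose that $\sum_g\xi_g\kappa_g=0$ with $\xi\ne0$. Then $\sum_g\xi_g=0$, so $\xi$ is parallel to the simplex. The vector $q$ has a positive density on the open simplex. On each chord parallel to $\xi$, let $T$ send the point with conditional quantile $p$ to the point with conditional quantile $1-p$. Then $T$ preserves both the law of $q$ and the value of $\rho$, and $T(q)\ne q$ almost surely.

Keep the law of $W$ and define a second model by
$$\operatorname{pr}'(G=g,C=c\mid W)=T(q)_g\,\kappa_g(c).$$
It has the same law of $(C,W)$. It satisfies the conditions of Corollary 1, because Assumption 2 depends only on the law of $q$. Both $(P_g)$ and the law of $G$ given $(C,W)$ determine $q(W)$ once the laws of $G$ and $(C,W)$ are fixed. Hence both differ between the two models. ∎

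## S5 The proof of Theorem 2

Represent the log-likelihood ratios under $P_0$ as $\langle\mu_u,\varepsilon\rangle-\|\mu_u\|^2/2$, with $\varepsilon$ standard normal. The $\mu_u$ are distinct because the $P_u$ are. Then $d\bar P/dP_0$ has the law of $\sum_uw_ue^{\langle\mu_u,\varepsilon\rangle}$, where $w_u=\alpha_ue^{-\|\mu_u\|^2/2}$.

Call a finite set $\mathcal X=\{(\mu_u,w_u)\}$ with distinct vectors and positive weights a *configuration*. Two configurations are *equivalent* if a bijection preserves weights and inner products. The moments of the associated sum are
$$M_k(\mathcal X)=\sum_{|n|=k}\frac{k!}{\prod_un_u!}\prod_uw_u^{n_u}\,\exp\Big(\frac12\Big\|\sum_un_u\mu_u\Big\|^2\Big),\qquad k\ge0, \tag{S8}$$
where $n$ ranges over vectors of nonnegative integers. For the empty configuration, $M_0=1$ and $M_k=0$ for $k\ge1$. The theorem follows from the next lemma.

**Lemma S3.** *The sequences $\{M_k(\mathcal X)\}_{k\ge0}$ of pairwise inequivalent configurations are linearly independent.*

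*Proof.* We use induction on the largest size of a configuration. Size zero is trivial. Suppose that $\sum_ic_iM_k(\mathcal X_i)=0$ for all $k$, with every $c_i\ne0$ and some $\mathcal X_i$ nonempty.

Let $\varrho$ be the largest norm of any vector in these configurations. A *pivot* is a pair consisting of an index $i$ and a point $(\mu_*,w_*)\in\mathcal X_i$ with $\|\mu_*\|=\varrho$. For a pivot, put $\gamma_u=\langle\mu_*,\mu_*-\mu_u\rangle$. For real $s$, define the smaller configuration
$$\mathcal X_i^*(s)=\{(\mu_u-\mu_*,\ w_ue^{-s\gamma_u}/w_*):u\ne *\}.$$
Expanding the square shows that the terms of (S8) with $n_*=k-j$ sum to
$$e^{k^2\varrho^2/2}\binom kj\,w_*^k\,M_j\{\mathcal X_i^*(k)\}.$$
Set
$$F_j(s)=\sum_{\text{pivots}}c_iw_*^sM_j\{\mathcal X_i^*(s)\}.$$
This is a finite linear combination of real exponentials in $s$. We first show that $F_j\equiv0$ for every $j$.

Fix $j_0$ and take $k>2j_0$, so that at most one index has $n_u\ge k-j_0$. If that index is not a pivot, the term is at most $e^{k^2\varrho^2/2-ck^2}$ for some $c>0$ and all large $k$. If there is no such index, then
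$$\Big\|\sum_un_u\mu_u\Big\|^2=k\sum_un_u\|\mu_u\|^2-\sum_{u<v}n_un_v\|\mu_u-\mu_v\|^2\le k^2\varrho^2-\frac{\eta^2kj_0}2 .$$
Here $\eta>0$ is a lower bound on the distances within each configuration, and we used $2\sum_{u<v}n_un_v\ge k(k-\max_un_u)$. These last terms total at most $(\sum_uw_u)^ke^{k^2\varrho^2/2-\eta^2kj_0/4}$. Consequently,
$$\sum_{j\le j_0}\binom kjF_j(k)=O\big(e^{(c_0-\eta^2j_0/4)k}\big)\qquad(k\to\infty),$$
with $c_0$ independent of $j_0$.

The left side is a finite sum of polynomials in $k$ times exponentials $e^{\lambda k}$. The polynomial must vanish for every $\lambda>c_0-\eta^2j_0/4$. The polynomials $\binom kj$ are linearly independent and $j_0$ is arbitrary, so every coefficient of every $F_j$ is zero.

Call two pivots *similar* if a bijection between their remaining points preserves $w_u/w_*$, $\gamma_u$ and the inner products of the $\mu_u-\mu_*$. A bijection that makes their configurations $\mathcal X_i^*(s)$ equivalent for two values of $s$ is a similarity. Hence, for all but finitely many $s$, these configurations are equivalent exactly when the pivots are similar.

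Apply the induction hypothesis to the relations $F_j(s)=0$, $j\ge0$. Over each similarity class it gives $\sum c_iw_*^s=0$ for all but finitely many $s$. So the $c_i$ sum to zero over the pivots in a similarity class that share a value of $w_*$.

Such pivots come from equivalent configurations, since their weights agree and
$$\langle\mu_u,\mu_v\rangle=\langle\mu_u-\mu_*,\mu_v-\mu_*\rangle-\gamma_u-\gamma_v+\varrho^2 .$$
They therefore share the same index $i$. A positive multiple of $c_i$ is then zero, which is a contradiction. ∎

## S6 The proof of Corollary 4

(a) Let $P_0$ be the law of $W$ in the single-type cell. For any vector $v$ with positive entries, the measure
$$\sum_cv_c\operatorname{pr}(C=c,W\in\cdot)=\sum_g(\pi_gv^{\mathsf T}\kappa_g)P_g$$
is determined by the observed law. Theorem 2 identifies its weights, and hence the polynomial $\prod_g(s-\pi_gv^{\mathsf T}\kappa_g)$ in $(s,v)$. Unique factorization gives the vectors $\pi_g\kappa_g$. Their supports label them, as in Corollary 1.

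(b) In the group $A=11$, the noncases are all of type $0000$, and the cases are a mixture of the remaining types. Theorem 2 identifies the unordered probabilities of those five types, after padding with zeros for absent types. Remove $\pi_{1111}=\delta_{00}$, and write
$$(p_1,p_2,p_3,p_4)=(\pi_{0001},\pi_{0011},\pi_{0101},\pi_{0111}),\qquad T=\sum_jp_j=\delta_{11}-\delta_{00}.$$
The risks also determine $p_2+p_4=\delta_{10}-\delta_{00}$ and $p_3+p_4=\delta_{01}-\delta_{00}$. Any competing solution therefore has the form $(p_1+t,p_2-t,p_3-t,p_4+t)$, and it must have the same unordered entries.

If $t\ne0$, equality of the sums of squares gives $t=(p_2+p_3-p_1-p_4)/2$. The competing entries are then the numbers $T/2-p_j$. So the unordered entries are symmetric about $T/4$, and they split into two pairs with equal sums. The split $p_1+p_4=p_2+p_3$ gives $t=0$. The other two splits give $\delta_{00}+\delta_{11}=2\delta_{01}$ or $\delta_{00}+\delta_{11}=2\delta_{10}$, contrary to (3). Hence $t=0$. ∎

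## S7 The proof of Theorem 3

**Step 1: the Jacobian.** By (2), each $\Psi_L$ is smooth. Suppose that every moment of $\rho$ has zero derivative at $\theta_0$ in some direction, and denote derivatives in that direction by dots. Choose $v$ so that the $r_u=v^{\mathsf T}\kappa_u$ are distinct at $\theta_0$, and use the notation of Section S3 with $H=I$.

For $\zeta>\|v\|_\infty$ we have $S(\zeta)=\sum_j\zeta^{-j-1}ER^j$. By (2), the derivative of $ER^j$ is $O\{(j+1)\|v\|_\infty^j\}$, locally uniformly in $\theta$. Termwise differentiation thus gives $\dot S(\zeta)=0$.

The derivative of (S1) is again a finite sum of rational functions of $\zeta$ times entire functions of $\beta$. Its continuation along a loop is the derivative of the formula for $S_k$, with the integers $k$ held fixed. Hence $\dot S_{tk}(\zeta)=0$, and (S3) gives
$$\int\Big[t^2\dot Q\,f+it\{\dot\omega^{\mathsf T}(x-\beta)-\omega^{\mathsf T}\dot\beta\}f+\dot f\Big]\psi(x)e^{it\omega^{\mathsf T}x}dx=0 .$$
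Lemma S1 applies to the coefficient of each power of $t$ in the bracket, and $f(x^*)\ne0$ for admissible $k$.

Dividing by $t^2\hat\psi(t\omega)$ and letting $t\to\infty$ gives $\dot Q(k)=0$ for every admissible $k$. Thus $\dot\Sigma=0$ and $\dot\omega=0$. Dividing next by $t\hat\psi(t\omega)$ gives $\omega(k)^{\mathsf T}\dot\beta=0$. These vectors $\omega(k)$ span $\mathbb R^{N-1}$, so
$$0=\dot\beta_u=\dot b_u-\frac{\dot r_u}{\zeta-r_u}+\frac{\dot r_N}{\zeta-r_N}\qquad(u<N)$$
for all large $\zeta$. It follows that $\dot b=0$ and $\dot r=0$. Since $v$ ranges over a dense set, $\dot\kappa=0$, and the direction is zero.

The kernels of $\nabla\Psi_L(\theta_0)$ are therefore decreasing subspaces with trivial intersection. They are trivial for all large $L$.

**Step 2: a global inequality.** By Step 1, there are an open neighbourhood $\mathcal N$ of $\theta_0$ and a constant $c>0$ such that
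$$\|\Psi_L(\theta)-\Psi_L(\theta_0)\|\ge c\|\theta-\theta_0\| \tag{S9}$$
on $\mathcal N$, for all large $L$.

The moments of the bounded vector $\rho$ determine its law. This law determines $\theta$, by Theorem 1 and the labelling in Corollary 1. The decreasing compact sets $\{\theta\in\Theta\setminus\mathcal N:\Psi_L(\theta)=\Psi_L(\theta_0)\}$ thus have empty intersection, so they are empty from some $L_0$ onwards. After reducing $c$, (S9) holds on all of $\Theta$. By the definition of $\hat\theta$,
$$\|\hat\theta-\theta_0\|\le\frac2c\,\|\hat\Psi-\Psi_L(\theta_0)\| . \tag{S10}$$

**Step 3: sampling error.** Consider one half of the sample, conditionally on the other. The summands of $\hat\Psi$ are independent and bounded. Since $E(\mathbf e_C\mid W)=\rho$, Taylor's formula shows that their conditional mean is $EF_L(\rho)+O(\epsilon_n^2)$. Hence
$$\hat\Psi=EF_L(\rho)+O_p(n^{-1/2}+\epsilon_n^2),$$
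whether or not Assumption 2 holds. In the setting of (b), $F_L(\rho)$ is a Lipschitz function of $q$, so $EF_L(\rho)=\Psi_L(\theta_0)+O(\eta_n)$. Together with (S10), this proves (b).

For (a), replacing $\hat\rho_i$ by $\rho(W_i)$ changes each summand by a variable whose conditional mean and conditional variance are both $O(\epsilon_n^2)$. The total change in $\hat\Psi$ is $o_p(n^{-1/2})$. Therefore $\sqrt n\{\hat\Psi-\Psi_L(\theta_0)\}\rightsquigarrow N(0,V)$.

By (S10), $\hat\theta$ is root-$n$ consistent, and it is interior with probability tending to one. Its first-order condition gives
$$\hat\theta-\theta_0=(\Lambda^{\mathsf T}\Lambda)^{-1}\Lambda^{\mathsf T}\{\hat\Psi-\Psi_L(\theta_0)\}+o_p(n^{-1/2}),$$
which proves (a). ∎
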